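# On the Stability of Normalized Droop-Free Control for Islanded Microgrids: A Five-Node Counterexample and a Sharp Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*—Liu *et al.* state that two droop-free schemes based on normalized active power consensus, the ordinary scheme (O-NAPC) and the amplifier-equipped scheme (A-NAPC), are always asymptotically stable. This paper uses their linear model, with connected symmetric networks and positive capacities. The O-NAPC statement is false, so the theorem has no proof at full strength. For every number of nodes $N\ge5$, two unweighted trees with suitable capacities give an unstable mode that can be checked by hand. For $N\le4$, O-NAPC is proved stable for all networks and capacities in the model, so five is the exact threshold. If the size and weights of the networks may vary, instability also occurs with capacities arbitrarily close to equal. The A-NAPC statement is true for every $N$ and follows from one identity.

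*Index Terms*—Asymptotic stability, counterexample, droop-free control, graph Laplacian, islanded microgrid.

## I. INTRODUCTION

An islanded microgrid must divide its load among its own distributed energy resources (DERs). Under droop-free control, each DER sets its frequency by comparing its output with those of its neighbors in a communication network. In normalized active power consensus (NAPC), each output is first divided by the available capacity, so that the equilibrium shares the load proportionally. Whether this equilibrium attracts the trajectories depends on the electrical Laplacian $B$, the communication Laplacian $L$, and the diagonal matrix $D$ of inverse capacities.

Liu *et al.* [1] consider the O-NAPC system matrix $-hBLD$ and the A-NAPC system matrix $-hBDLD$, where $h>0$ is a gain. Their main result, Propositions 1 and 2 of [1], states that both have one simple zero eigenvalue and all other eigenvalues in the open left half-plane. The O-NAPC argument uses regularization, a homotopy, and Perron–Frobenius theory. The A-NAPC argument uses a Cholesky factorization and Jordan blocks.

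The closest earlier work concerns DC microgrids. Tucci *et al.* [2] study $LDB$, which has the same eigenvalues as $BLD$. They obtain stability when $D=I$ or $LDB=BDL$. They also report a numerical example with eigenvalues of the wrong sign, on graphs with nine and ten weighted edges [2, Remark 4 and Appendix C]. That example already conflicts with the O-NAPC statement, and credit for discovering that such products can be unstable belongs to [2]. The symmetric scaling $DLD$ of A-NAPC appears in the voltage controller of Schiffer *et al.* [3].

A simpler proof of the full theorem of [1] is therefore impossible. This paper instead gives an exact refutation and determines the network sizes for which the theorem holds. For the linear model of Section II, the contributions are:

(i) For each $N\ge5$, an unstable O-NAPC microgrid is built from two unweighted trees. Its verification takes three matrix–vector products. A second family is unstable with any prescribed capacity ratio greater than one.

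(ii) O-NAPC is proved stable whenever $N\le4$. To my knowledge, this threshold is new.

(iii) The A-NAPC statement is proved at full strength by a standard Rayleigh quotient argument, with no factorization or Jordan form.

Section II gives the model, and Section III proves the main results. Section IV treats nearly equal capacities and locates the error in [1]. Section V concludes. No result of [1] or [2] is used in the proofs.

## II. FORMULATION OF THE TWO CONTROL SCHEMES

The model is that of [1], with $L$ and $D$ written for $L_W$ and $D_p$.

*Assumption 1*: $B$ and $L$ are Laplacians of connected undirected graphs with positive edge weights on the same $N\ge2$ nodes.

*Assumption 2*: Node $i$ has capacity $c_i>0$. We write $c=(c_1,\dots,c_N)^T$, $\sigma=\sum_i c_i$, and $D=\operatorname{diag}(1/c_i)$.

*Assumption 3*: The net injections and phase angles satisfy $p_{\rm net}=B\theta$. The uncontrollable injection $p_u$ is constant, and filters are omitted.

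Let $H=\{z:\mathbf 1^Tz=0\}$, and let $P=I-\mathbf 1\mathbf 1^T/N$ be the orthogonal projection onto $H$. Both Laplacians have kernel $\operatorname{span}\{\mathbf 1\}$ and are positive definite on $H$. The same holds for their pseudoinverses $B^+$ and $L^+$, and $BB^+=B^+B=LL^+=P$.

### A. The O-NAPC Scheme

The control law is $\dot\theta=-hLD(p_{\rm net}-p_u)$. The state $p_{\rm net}$ lies in $H$, and proportional sharing holds at $p^\star=p_u-(\mathbf 1^Tp_u/\sigma)c\in H$. Since $LDc=L\mathbf 1=0$, the error $z=p_{\rm net}-p^\star$ obeys

$$\dot z=-hBLD\,z,\qquad z\in H. \tag{1}$$

### B. The A-NAPC Scheme

The amplifier multiplies the control law by $D$, which gives

$$\dot z=-hBDLD\,z,\qquad z\in H. \tag{2}$$

These are equations (10) and (13) of [1] in error coordinates. Each system matrix maps $\mathbb R^N$ into $H$. Its spectrum therefore consists of one zero together with the $N-1$ eigenvalues of its restriction to $H$, called the *effective eigenvalues*. Asymptotic stability means that all effective eigenvalues have negative real parts, in which case the zero is automatically simple.

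## III. STABILITY AND INSTABILITY PROOFS FOR O-NAPC AND A-NAPC

### A. Eigenvalue Analysis of O-NAPC

• *Five or More Nodes*: It suffices to find a vector $u$ such that $BL$ reverses the sign of every entry. The capacities $c_i=-(BLu)_i/u_i$ then give $BLD$ the eigenvalue $-1$. Sign reversal is a classical device in the theory of P-matrices [4].

***Proposition 1***: For every $N\ge5$, there are two unweighted trees and positive capacities for which (1) has the effective eigenvalue $+h$, for every gain $h>0$.

*Proof*: Put $m=N-3\ge2$. Choose the following edges, all of weight one:

- Communication: $\{1,2\}$, $\{2,3\}$, and $\{3,k\}$ for $4\le k\le N$.
- Electrical: $\{1,3\}$, $\{2,3\}$, and $\{2,k\}$ for $4\le k\le N$.

The two trees differ by exchanging nodes 2 and 3. Set

$$c=\left(\tfrac{6m-11}{10},\ 7m+5,\ 12m-6,\ \tfrac17,\dots,\tfrac17\right)^T,$$

$$v=(6m-11,\ 7m+5,\ 6-12m,\ -1,\dots,-1)^T\in H.$$

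All capacities are positive, and

$$\begin{aligned}
Dv&=(10,\ 1,\ -1,\ -7,\dots,-7)^T,\\
LDv&=(9,\ -7,\ 6m-2,\ -6,\dots,-6)^T,\\
BLDv&=(11-6m,\ -7m-5,\ 12m-6,\ 1,\dots,1)^T=-v.
\end{aligned}$$

Thus $z(t)=e^{ht}v$ solves (1). **Q.E.D.**

For $N=5$, the capacities are $(\frac1{10},19,18,\frac17,\frac17)$ and the growing mode is $(1,19,-18,-1,-1)^T$.

• *At Most Four Nodes*: Let $M$ be the restriction of $BLD$ to $H$. For $N=4$, the Routh–Hurwitz criterion reduces stability to $\operatorname{tr}M\cdot\operatorname{tr}M^{-1}>1$. The same criterion underlies Cain's description of $3\times3$ D-stable matrices [5]. Lemma 1 computes the two traces, and Lemmas 2 and 3 bound their terms.

With $e_i$ the standard basis vectors, define for $i\ne j$

$$g_i=(BL)_{ii},\qquad r_{ij}=r_{ji}=(e_j-e_i)^TL^+B^+(e_j-e_i).$$

The off-diagonal entries of $B$ and $L$ are nonpositive, so

$$g_i\ge B_{ii}L_{ii}>0. \tag{3}$$

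***Lemma 1***: For every $N\ge2$, $\det M>0$ and

$$\operatorname{tr}M=\sum_i\frac{g_i}{c_i}>0,\qquad \operatorname{tr}M^{-1}=\frac1\sigma\sum_{i<j}c_ic_jr_{ij}. \tag{4}$$

*Proof*: On $H$, the map $M$ is the product of the positive definite maps $B$, $L$, and $PDP$, so $\det M>0$. Also $\operatorname{tr}M=\operatorname{tr}(BLD)$, which is the first formula. Put

$$K=D^{-1}-\frac{cc^T}{\sigma}=\frac1\sigma\sum_{i<j}c_ic_j(e_j-e_i)(e_j-e_i)^T.$$

This matrix maps into $H$. From $DK=I-\mathbf 1c^T/\sigma$ we get $LDK=L$, and hence $(BLD)(KL^+B^+)=P$. Thus $M^{-1}$ is the restriction of $KL^+B^+$ to $H$, and taking the trace gives the second formula. **Q.E.D.**

We next express $r_{ij}$ through node potentials, as is standard for resistor networks [6]. Fix $i\neq j$ and put

$$\phi=B^+(e_j-e_i),\qquad R=\phi_j-\phi_i>0,\qquad x=(\phi-\phi_i\mathbf 1)/R.$$

Then $x_i=0$, $x_j=1$, and $Bx=(e_j-e_i)/R$. At every other node, $x$ is a weighted mean of its neighboring values. By connectivity, its extreme values are attained at $i$ or $j$, so all its entries lie in $[0,1]$.

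Define $R'$ and $x'$ in the same way from $L$. Since $\phi=RPx$,

$$r_{ij}=RR'\gamma_{ij},\qquad\text{where }\gamma_{ij}=x^TPx'. \tag{5}$$

Exchanging $i$ and $j$ leaves $R$, $R'$, and $\gamma_{ij}$ unchanged. Call the pair $\{i,j\}$ *weak* if $\gamma_{ij}<1/4$.

***Lemma 2***: If $\{i,j\}$ is not weak, then $g_jr_{ij}\ge1/4$. The inequality is strict if $j$ has an electrical neighbor other than $i$.

*Proof*: We have

$$1/R=(Bx)_j=B_{jj}+\sum_{k\ne j}B_{jk}x_k\le B_{jj}.$$

An electrical neighbor $k\ne i$ of $j$ makes this strict, because $x_k$ is a mean that includes $x_j=1$ and is therefore positive. Likewise $1/R'\le L_{jj}$. By (3) and (5), $g_jr_{ij}\ge(B_{jj}R)(L_{jj}R')\gamma_{ij}$, and both claims follow. **Q.E.D.**

***Lemma 3***: For $N=4$, every $r_{ij}$ is nonnegative, and no two distinct weak pairs share a node.

*Proof*: Let $k,l$ be the nodes other than $i,j$. Put $s=x_k+x_l-1$ and $t=x_k-x_l$, and define $s',t'$ from $x'$. Since $s+t=2x_k-1$ and $s-t=2x_l-1$ lie in $[-1,1]$, we have $|s|+|t|\le1$. Likewise $|s'|+|t'|\le1$. Expanding (5) gives

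$$4\gamma_{ij}=4(1+x_kx_k'+x_lx_l')-(2+s)(2+s')=2+ss'+2tt'.$$

As $|ss'+2tt'|\le2(|s|+|t|)\le2$, it follows that $r_{ij}\ge0$.

A weak pair has $ss'+2tt'<-1$. This forces

$$tt'<0,\qquad |t|>\tfrac12,\qquad |t'|>\tfrac12. \tag{6}$$

The first inequality holds because $ss'\ge-1$. If the second failed, then $|ss'+2tt'|\le|s'|+|t'|\le1$. The third is symmetric.

Suppose, after relabeling, that $\{4,1\}$ and $\{4,2\}$ are both weak. Let $x$ and $y$ be their electrical potentials, with $x_4=y_4=0$ and $x_1=y_2=1$. Put $\pi_k=-B_{3k}/B_{33}$ for $k=1,2,4$. These three numbers are nonnegative and sum to one. The mean value property at node 3 reads

$$x_3=\pi_1+\pi_2x_2,\qquad y_3=\pi_1y_1+\pi_2.$$

Hence the values of $t$ for the two pairs satisfy

$$\begin{aligned}
t_1&=x_2-x_3=(1-\pi_2)x_2-\pi_1\in[-\pi_1,\pi_4],\\
t_2&=y_1-y_3=(1-\pi_1)y_1-\pi_2\in[-\pi_2,\pi_4].
\end{aligned}$$

Both have absolute value greater than $1/2$, but at most one of $\pi_1,\pi_2,\pi_4$ exceeds $1/2$. That one must be $\pi_4$, so $t_1>0$. The same argument in the communication network gives $t_1'>0$. This contradicts $t_1t_1'<0$ in (6). **Q.E.D.**

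***Proposition 2***: Under Assumptions 1–3, if $N\le4$, then (1) is asymptotically stable for every $h>0$.

*Proof*: We must show that the eigenvalues of $M$ have positive real parts. For $N\le3$, $M$ has order at most two, so its positive trace and determinant suffice.

For $N=4$,

$$\det(\lambda I+M)=\lambda^3+(\operatorname{tr}M)\lambda^2+(\det M)(\operatorname{tr}M^{-1})\lambda+\det M.$$

By the Routh–Hurwitz criterion, a real cubic $\lambda^3+a_1\lambda^2+a_2\lambda+a_3$ has all roots in the open left half-plane exactly when $a_1>0$, $a_3>0$, and $a_1a_2>a_3$. By Lemma 1, it remains to prove $\operatorname{tr}M\cdot\operatorname{tr}M^{-1}>1$.

By Lemma 3, we may label the nodes so that no pair other than $\{1,2\}$ and $\{3,4\}$ is weak. Since all $r_{ij}$ are nonnegative, (4) gives

$$T:=\sum_{i\in\{1,2\}}\ \sum_{j\in\{3,4\}}c_ic_jr_{ij}\le\sigma\operatorname{tr}M^{-1}.$$

Put $q_i=g_i/c_i>0$, so that $\operatorname{tr}M=q_1+q_2+q_3+q_4$. Lemma 2 gives $c_jr_{ij}\ge1/(4q_j)$ in each term of $T$. At least one of these bounds is strict, since an electrical neighbor of node 3 cannot equal both 1 and 2. Therefore

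$$T>\frac{c_1+c_2}{4}\left(\frac1{q_3}+\frac1{q_4}\right)\ge\frac{c_1+c_2}{q_3+q_4}.$$

Thus $(q_3+q_4)T>c_1+c_2$, and by symmetry $(q_1+q_2)T>c_3+c_4$. Adding these yields $T\operatorname{tr}M>\sigma$. Hence $\operatorname{tr}M\cdot\operatorname{tr}M^{-1}>1$. **Q.E.D.**

### B. Eigenvalue Analysis of A-NAPC

The following is the usual argument for a product of two positive definite matrices, applied on $H$.

***Proposition 3***: Under Assumptions 1–3, for every $N\ge2$ and $h>0$, all effective eigenvalues of (2) are real and negative. Hence A-NAPC is asymptotically stable.

*Proof*: Let $BDLDz=\lambda z$, where $z\ne0$ is complex and $\mathbf 1^Tz=0$. Multiplying by $z^*B^+$ and using $z^*B^+B=z^*$ gives

$$(Dz)^*L(Dz)=\lambda\,z^*B^+z.$$

The vector $Dz$ is not constant: otherwise $z$ would be a nonzero multiple of $c$, whose entries do not sum to zero. Both quadratic forms are therefore positive, so $\lambda>0$ and $-h\lambda<0$. **Q.E.D.**

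## IV. CASE STUDY

### A. Nearly Equal Capacities

With equal capacities, $BLD$ is a positive multiple of $BDLD$, so O-NAPC is stable for every $N$ by Proposition 3. This does not extend to any fixed tolerance on the capacities that is independent of the networks.

***Proposition 4***: For every $\rho>1$, there are a size $N$ and connected weighted networks, with every capacity equal to $1$ or $\rho$, for which (1) has the effective eigenvalue $+h$.

*Proof*: Choose a positive integer $n$ with $\kappa=(n+1)/n<\rho$, and then a number $a$ with $1<a<\min\{\kappa,\rho/\kappa\}$. Take two groups $X_\pm$, each of $n+1$ nodes with capacity $1$. Take two groups $Y_\pm$, each of $n$ nodes with capacity $\rho$. For each pair of groups below, join every node of one to every node of the other with the stated weight.

| Groups | Communication weight | Electrical weight |
|---|---|---|
| $(X_+,Y_+)$ and $(X_-,Y_-)$ | $1/[n(a-1)]$ | no edge |
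| $(X_+,Y_-)$ and $(X_-,Y_+)$ | no edge | $a/[n(a-1)]$ |
| $(Y_+,Y_-)$ | $(\kappa-a)/(2n)$ | $(\rho-\kappa a)/(2na)$ |

All weights are positive, and both graphs are connected. Write $[\alpha,\beta]\in H$ for the vector equal to $\pm\alpha$ on $X_\pm$ and $\pm\beta$ on $Y_\pm$. Then

$$\begin{aligned}
D[a,\rho]&=[a,1],\\
L[a,1]&=[1,\,-\kappa+(\kappa-a)]=[1,-a],\\
B[1,-a]&=[-a,\,-\kappa a-(\rho-\kappa a)]=-[a,\rho].
\end{aligned}$$

So $BLD$ has the eigenvalue $-1$ on $H$. **Q.E.D.**

For example, $n=1$, $\rho=4$, and $a=3/2$ give an unstable radial microgrid with six nodes. Its capacity ratio of 4 is smaller than the ratio $7.67/1.11$ in Case 2 of [1].

### B. Comparison with the Published Argument

By continuity of eigenvalues, the matrices of Proposition 1 give $(B+\varepsilon I)(L+\varepsilon I)D$ an eigenvalue near $-1$ for small $\varepsilon>0$. Thus Lemma 1 of [1] is false, as are Lemma 3 and Proposition 1 of that paper.

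The error is in step (b)(ii) of the proof of its Lemma 1. That step considers a family $A_r(\tau)$ of positive matrices with spectral radius one. It produces parameters $\tau_m$ such that $A_r(\tau_m)^{2^m}$ has a negative eigenvalue. It then treats this as contradicting the convergence of the powers of $A_r(\tau)$ to a matrix of rank one. There is no contradiction: the parameter changes with $m$, and negative eigenvalues may in any case tend to zero.

Both test systems in Section IV.A of [1] have four nodes. Their observed stability agrees with Proposition 2 above.

## V. CONCLUSION

In the linear model with connected symmetric networks and positive capacities, A-NAPC is always asymptotically stable. O-NAPC is stable for all such networks and capacities if and only if $N\le4$. Particular larger systems can be stable, such as those with equal capacities. However, no bound $\rho>1$ on the capacity ratio restores the O-NAPC guarantee for all sizes. A guarantee for larger O-NAPC microgrids therefore needs hypotheses beyond those of [1].
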